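\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[british]{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the large-sample validity of Bayesian model evaluation statistics in hierarchical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deviance information criterion (DIC) and the widely applicable information criterion (WAIC) are routinely computed for hierarchical models from the likelihood conditional on the random effects. We determine when they meet a minimal requirement: that no competitor is preferred to the true model by a margin proportional to the sample size. We consider independent units, each with its own random effect and a fixed amount of data. The candidate models share a smooth, positive observation family satisfying moment conditions, and differ in the law of the random effects. We prove that the DIC meets the requirement if and only if the observation family is, given an ancillary statistic, a Gaussian linear model with known variance. In non-Gaussian natural exponential families, no other regular plug-in estimator repairs it. The WAIC meets the requirement for no observation family: in a linear class of criteria containing it, only exact leave-one-out cross-validation does. When the DIC or WAIC fails, it almost surely selects a false competitor for an open and dense set of true random-effect laws on any compact convex body, under an additional analyticity condition for the DIC.
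\end{abstract}

\section{Introduction}

\subsection{General introduction}

Bayesian models are often compared through posterior summaries of the log-likelihood, the best known being the DIC \citep{spiegelhalter2002} and the WAIC \citep{watanabe2010}. When the parameter has fixed dimension, these criteria rest on a substantial theory; see \citet{watanabe2010} and \citet{li2025}. In particular, \citet{nguyen2025} give weak conditions under which the DIC and its relatives, divided by the sample size, converge almost surely to twice the minimal expected negative log-likelihood. This yields a basic guarantee: a correctly specified model is eventually preferred to any misspecified one.

The DIC, however, was invented for hierarchical models. There it is usually computed conditionally on the random effects, whose number grows with the sample size, and the same is true of the WAIC \citep{merkle2019}. The fixed-dimensional guarantee does not cover this use, and there are many warnings about it. \citet{plummer2008} shows that the DIC approximates a cross-validated loss only when the effective number of parameters is small relative to the sample size. \citet{li2020} explain why its asymptotic justification breaks down when latent variables are counted as parameters. In particular models, \citet{millar2009}, \citet{chan2016} and \citet{millar2018} find that conditional criteria can favour an incorrect candidate. These works show that certain justifications fail, or that certain examples go wrong. To our knowledge, they leave open the question of which models retain the guarantee. A criterion may be a biased estimate of a loss and still rank the truth first.

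In this work, we answer this question for exchangeable random effects and smooth observation families, in any dimension and on any sample space. The candidates share the observation family, and the amount of data per unit is fixed. Under the regularity conditions A1 and A2 of Section~\ref{sec:main}, we prove the following.
\begin{enumerate}
\item The guarantee holds for the DIC if and only if the observation family is conditionally Gaussian. The conventional weight on the penalty is the only one that works (Theorem~\ref{thm:dic}).
\item In a non-Gaussian natural exponential family, it fails for every plug-in estimator that is regular at point masses (Theorem~\ref{thm:plug}).
\item It fails for the WAIC in every family, including the Gaussian, and for any fixed number of replicates per unit. In a linear class of criteria containing the WAIC, it holds only for exact leave-one-out cross-validation (Theorem~\ref{thm:waic}).
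\item The failures in the first and third statements occur for an open and dense set of true laws, provided in the first case that the family is analytic (Theorem~\ref{thm:generic}).
\end{enumerate}

Our approach is to take almost-sure limits in the manner of \citet{nguyen2025}, and to read them as scoring rules in the sense of \citet{savage1971} and \citet{gneiting2007}. The sufficiency half of Theorem~\ref{thm:dic} is essentially known. For Gaussian observations, the DIC is the unbiased risk estimate of \citet{stein1981} for the posterior mean, and this is the score of \citet{hyvarinen2005} for the marginal density; see \citet[Sec.~2.1]{ghosh2025}. Our contribution lies in the converse statements. Theorem~\ref{thm:waic} is in the spirit of the characterisations of the logarithmic score by \citet{aczel1973} and \citet{bernardo1979}, but it concerns scores that are not functions of the predictive density, and it holds within each fixed family.

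\subsection{Technical introduction}

Let $\T\subset\R^{p}$ be open and convex. Let $\p(\cdot\mid\theta)$, for $\theta\in\T$, be probability densities with respect to a $\sigma$-finite measure $\mathfrak{n}$ on a measurable space $\mathbb{X}$. We call this the observation family, write $\ell_{x}(\theta)=\log\p(x\mid\theta)$, and let $\E_{\theta}$ denote expectation when $X$ has density $\p(\cdot\mid\theta)$. For a compact set $\K$, let $\cP(\K)$ be the probability measures on $\K$, with the weak topology. Let $\cP_{\mathrm{c}}$ be the compactly supported probability measures on $\T$. A law $G$ on $\T$ has marginal density and posterior
\[
\m_{G}(x)=\int\p(x\mid\theta)\,G(\dd\theta),\qquad G^{x}(\dd\theta)=\frac{\p(x\mid\theta)}{\m_{G}(x)}\,G(\dd\theta).
\]

A hierarchical model draws a hyperparameter $\xi\in\mathbb{H}$ from a prior $\Pi$, then independent random effects $\theta_{1},\dots,\theta_{n}$ from a law $G_{\xi}$, and then independent observations $X_{i}$ from $\p(\cdot\mid\theta_{i})$. If $\Pi_{n}$ is the posterior of $\xi$, then the posterior of $\theta_{i}$ is
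\[
Q_{n,i}=\int_{\mathbb{H}}G_{\xi}^{X_{i}}\,\Pi_{n}(\dd\xi).
\]
After division by $n$, each criterion that we study has the form
\begin{equation}\label{eq:ic}
\mathrm{IC}_{n}=\frac{1}{n}\sum_{i=1}^{n}\Phi(X_{i},Q_{n,i}),
\end{equation}
with smaller values preferred. For $c\ge0$, the posterior mean deviance plus $c$ times the effective number of parameters corresponds to
\begin{equation}\label{eq:dic}
\Phi_{c}(x,Q)=-2(1+c)\int\ell_{x}\,\dd Q+2c\,\ell_{x}\bigl(\bar{\theta}(Q)\bigr),\qquad\bar{\theta}(Q)=\int\theta\,Q(\dd\theta).
\end{equation}
The DIC is the case $c=1$, and the criterion of \citet{ando2011} is the case $c=2$. The Bayesian predictive information criterion, in the form used by \citet{nguyen2025}, is the case $c=0$, up to a term whose limit is the same for all candidates.

Suppose that the true law of the random effects is $G_{0}$. We shall see that the criterion of a competitor whose fitted law tends to $G$, minus that of the true model, converges almost surely to
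\begin{equation}\label{eq:delta}
\Delta(G_{0},G)=\int\bigl\{\Phi(x,G^{x})-\Phi(x,G_{0}^{x})\bigr\}\,\m_{G_{0}}(x)\,\mathfrak{n}(\dd x).
\end{equation}
We say that $\Phi$ is \emph{proper} if $\Delta(G_{0},G)\ge0$ for all $G_{0},G\in\cP_{\mathrm{c}}$. It is \emph{strictly proper} if, in addition, equality implies that $\m_{G}=\m_{G_{0}}$ almost everywhere. Propriety asks for neither unbiasedness nor parsimony. It asks only that the truth does not lose by a margin of order $n$ on the usual deviance scale.

Section~\ref{sec:main} states our results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses consequences and limitations. The proofs are in Appendix~\ref{app:proofs}, and the calculations for the examples are in Appendix~\ref{app:examples}.

\section{Main results}\label{sec:main}

For compact $\K\subset\T$ and integers $r\ge0$, put
\[
B_{\K,r}(x)=1+\max_{|\alpha|\le r}\,\sup_{\theta\in\K}|\partial^{\alpha}\ell_{x}(\theta)|.
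\]
We use the following assumptions on the observation family.
\begin{description}
\item[A1] The density $\p(x\mid\theta)$ is positive, measurable in $x$, and infinitely differentiable in $\theta$. The Fisher information matrix is non-zero at every $\theta\in\T$.
\item[A2] For every compact $\K\subset\T$ and all integers $r,k\ge0$,
\[
\int B_{\K,r}(x)^{k}\,\sup_{\theta\in\K}\p(x\mid\theta)\,\mathfrak{n}(\dd x)<\infty.
\]
\end{description}
These hold for regular exponential families in any smooth parametrisation, for smooth curved subfamilies of them, and for the Student and logistic location families. Bounded random covariates with a known law may be included in $X$.

\subsection{Convergence of the criteria}

Let $(X_{i})_{i\in\mathbb{N}}$ be independent copies of $X$, whose law need not belong to the model. Let $\mathbb{H}$ be a compact subset of a Euclidean space, and make the following assumptions.
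\begin{description}
\item[B1] The map $\xi\mapsto\log\m_{G_{\xi}}(x)$ is continuous for each $x$, and $\E\sup_{\xi}|\log\m_{G_{\xi}}(X)|<\infty$. The function $\E\log\m_{G_{\xi}}(X)$ has a unique maximiser $\xi_{0}$, which lies in the support of $\Pi$.
\item[B2] The function $s(x,\mu)=\Phi\bigl(x,\int G_{\xi}^{x}\,\mu(\dd\xi)\bigr)$ is measurable in $x$ and continuous in $\mu\in\cP(\mathbb{H})$, and $\E\sup_{\mu}|s(X,\mu)|<\infty$.
\end{description}

\begin{prop}\label{prop:limit}
If B1 and B2 hold and $G=G_{\xi_{0}}$, then $\mathrm{IC}_{n}\to\E\,\Phi(X,G^{X})$ almost surely.
\end{prop}

We call $G_{\xi_{0}}$ the fitted law of the model. Suppose that A1 and A2 hold, that $\xi\mapsto G_{\xi}\in\cP(\K)$ is continuous, and that $X$ has density $\m_{G_{0}}$ with $G_{0}\in\cP(\K)$. The continuity and integrability requirements in B1 and B2 are then automatic for \eqref{eq:dic}, and for \eqref{eq:linear} below. In particular, every $G\in\cP_{\mathrm{c}}$ is the fitted law of a model, namely the one with $\mathbb{H}$ a single point.

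\subsection{Validity of the DIC}

We call the observation family \emph{conditionally Gaussian} if there are statistics $b(x)\in\R$ and $Z(x)\in\R^{p}$, and a positive semidefinite matrix $V(x)$, such that for almost every $x$ and all $\theta$,
\begin{equation}\label{eq:quad}
\ell_{x}(\theta)=b(x)+\theta^{\top}Z(x)-\tfrac{1}{2}\theta^{\top}V(x)\theta,
\end{equation}
and, under each $\p(\cdot\mid\theta)$, the law of $Z$ given $V$ is $\mathrm{N}(V\theta,V)$.

In such a family, $(Z,V)$ is sufficient. Each likelihood ratio has conditional mean one given $V$, so $V$ is ancillary. The experiment is therefore a linear regression on $\theta$ with a random design and normal errors of known variance; compare the mixed normal experiments of \citet{lecam2000}.

\begin{thm}\label{thm:dic}
Assume A1 and A2, and let $c\ge0$. Then $\Phi_{c}$ is proper if and only if $c=1$ and the observation family is conditionally Gaussian. In that case it is strictly proper, and
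\begin{equation}\label{eq:gauss}
\Delta(G_{0},G)=\E\Bigl[\bigl\{\bar{\theta}(G^{X})-\bar{\theta}(G_{0}^{X})\bigr\}^{\top}V(X)\bigl\{\bar{\theta}(G^{X})-\bar{\theta}(G_{0}^{X})\bigr\}\Bigr],
\end{equation}
where $X$ has density $\m_{G_{0}}$.
\end{thm}

The dependence of the DIC on the parametrisation has been debated since its introduction \citep{spiegelhalter2002,xiao2026}. Theorem~\ref{thm:dic} applies to each smooth parametrisation in turn. Thus none of them makes the DIC proper for Poisson, binomial, gamma or Student observations.

\subsection{Other plug-in estimators}

One might hope to repair the DIC by replacing the posterior mean in \eqref{eq:dic} with another summary $T(Q)\in\T$. Denote the resulting criterion by $\Phi_{c,T}$. We call $T$ \emph{regular} if, for all distinct $\tau,\sigma_{1},\sigma_{2}\in\T$, the map
\[
w\mapsto T\bigl((1-w_{1}-w_{2})\delta_{\tau}+w_{1}\delta_{\sigma_{1}}+w_{2}\delta_{\sigma_{2}}\bigr)
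\]
on the simplex of weights is measurable, takes values in a compact subset of $\T$, and equals $\tau+w_{1}a_{1}+w_{2}a_{2}+o(\|w\|)$ as $w\to0$, for some vectors $a_{1}$ and $a_{2}$. The posterior mean in any smooth parametrisation with convex range is regular. So are the most probable atom and, when $p=1$, the posterior median.

\begin{thm}\label{thm:plug}
Let $\p(x\mid\theta)=\exp\{\theta^{\top}Z(x)-A(\theta)\}$, for $\theta\in\T$, be a minimal natural exponential family. Let $c\ge0$ and let $T$ be regular. Suppose that $\Phi_{c,T}$ satisfies $\Delta(G_{0},G)\ge0$ whenever $G_{0}$ and $G$ are carried by a common set of three points. Then $A$ is quadratic, so that $Z$ is normal with a covariance matrix that does not depend on $\theta$.
\end{thm}

\subsection{Validity of the WAIC}

The WAIC needs no plug-in estimator, and it treats the observations within a unit separately. Let $X=(Y_{1},\dots,Y_{J})$ and $\p(x\mid\theta)=\prod_{j=1}^{J}\q(y_{j}\mid\theta)$, where $J\ge1$ is fixed. Whenever we use this form, A1 and A2 are imposed on $\q$. The posterior cumulant generating function of the $j$th log-likelihood is
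\[
K_{j}(t)=\log\int\q(y_{j}\mid\theta)^{t}\,Q(\dd\theta).
\]
We consider all criteria
\begin{equation}\label{eq:linear}
\Phi_{\cL}(x,Q)=\sum_{j=1}^{J}\cL K_{j},\qquad\cL K=a_{0}K(-1)+\sum_{l=1}^{L}a_{l}K^{(r_{l})}(t_{l}).
\end{equation}
Here the coefficients are real, $t_{l}>-1$, and the $r_{l}$ are non-negative integers. The pairs $(t_{l},r_{l})$ are distinct, and differ from $(0,0)$ because $K_{j}(0)=0$.

The WAIC is given by $\cL K=-2K(1)+2K''(0)$, and its variant in \citet{gelman2014} by $2K(1)-4K'(0)$. The posterior mean deviance with a pointwise variance penalty is $-2K'(0)+2K''(0)$. Exact leave-one-out cross-validation is $2K(-1)$.

\begin{thm}\label{thm:waic}
Let $J\ge1$, and let $\q$ satisfy A1 and A2. Then $\Phi_{\cL}$ is proper if and only if $a_{1}=\dots=a_{L}=0$ and $a_{0}\ge0$. It is then strictly proper if $a_{0}>0$. In particular, the WAIC is not proper for any such $\q$ and $J$.
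\end{thm}

Nonlinear processing of the log-likelihood draws cannot produce another criterion that is proper for all families. One family suffices to show this.

\begin{prop}\label{prop:nonlinear}
Let $\p(x\mid\theta)=\theta_{x}$ for $x\in\{1,2,3\}$, with $\theta$ in the open simplex. Let $\Phi(x,Q)$ be any real function, not depending on $x$, of the law of $\ell_{x}(\theta)$ under $Q$. If $\Phi$ is proper, then $\Phi(x,Q)=a\log\int\p(x\mid\theta)^{-1}Q(\dd\theta)+b$ for constants $a\ge0$ and $b$.
\end{prop}

\subsection{Almost-sure selection of false models}

An improper criterion might conceivably fail only at a few contrived laws. We now exclude this possibility. For the DIC, we need one further assumption, which holds for regular exponential families in analytic parametrisations.
\begin{description}
\item[A3] Each compact convex $\K\subset\T$ has a neighbourhood $\mathbb{U}\subset\mathbb{C}^{p}$ to which every $\ell_{x}$ extends holomorphically, with $\E_{\theta}\sup_{\mathbb{U}}|\ell_{X}|<\infty$ for each $\theta\in\K$.
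\end{description}

\begin{thm}\label{thm:generic}
Let $\Phi=\Phi_{c}$ under A1--A3, or $\Phi=\Phi_{\cL}$ under A1 and A2, and suppose that $\Phi$ is not proper. Let $\K\subset\T$ be compact and convex, with non-empty interior. Then, for each $G_{0}$ in an open and dense subset of $\cP(\K)$, there is a $G\in\cP(\K)$ such that
\[
\m_{G}\ne\m_{G_{0}}\ \text{on a set of positive measure},\qquad\Delta(G_{0},G)<0.
\]
Consequently, let the data have density $\m_{G_{0}}$, and take any two models satisfying B1 and B2, with fitted laws $G_{0}$ and $G$. Almost surely, the criterion prefers the second model for all large $n$, by a margin proportional to $n$ on the deviance scale.
\end{thm}

\section{Examples}\label{sec:examples}

The following examples exhibit the failures in familiar models. The calculations are given in Appendix~\ref{app:examples}.

\subsection{The geometric model}\label{sec:geom}

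Let $X$ be Poisson with mean $\nu e^{\theta}$, where $\nu>0$ is a known exposure. Let the relative risk $e^{\theta}$ be exponential with rate $\beta$, so that $X$ is marginally geometric. Suppose that the true mean relative risk is $\mu_{0}$. The limit $R(\beta)$ of the DIC at the fitted rate $\beta$ satisfies
\begin{equation}\label{eq:geom}
R'(\beta)=\frac{2\nu(\mu_{0}\beta-1-\kappa)}{(\beta+\nu)^{2}},\qquad\kappa=\E\bigl[X+1-e^{\psi(X+1)}\bigr]>\frac{3}{8},
\end{equation}
where $\psi$ is the digamma function. The DIC is therefore smallest when the fitted mean is $\mu_{0}/(1+\kappa)$.

Now compare the null model $\beta=1$ with the correct model, in which $\beta$ has a prior with full support on a compact interval containing $1/\mu_{0}$. If $1<\mu_{0}\le7/4$, then the DIC almost surely selects the null model for all large $n$. It thus overlooks an excess risk of 75 per cent, whatever the exposure.

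\subsection{The normal model}\label{sec:normal}

Let $X$ have law $\mathrm{N}(\theta,1)$, let $G=\mathrm{N}(0,\gamma)$, and put $\rho=\gamma/(1+\gamma)$. The observation family is conditionally Gaussian, so the DIC is proper. If the true value is $\rho_{0}\in(0,1)$, then the limit $W(\rho)$ of the WAIC satisfies
\begin{equation}\label{eq:normal}
W'(\rho_{0})=-\frac{2\rho_{0}^{2}(3+2\rho_{0})}{(1+\rho_{0})^{2}}<0.
\end{equation}
Hence the WAIC always prefers a slightly inflated variance to the true one.

The positive result for the DIC needs a shared observation family. If a competitor may use $\mathrm{N}(\theta,v)$ instead, then its limiting DIC tends to $-\infty$ as $v\downarrow0$, for every fixed $\gamma>0$.

\subsection{The Poisson and binomial models}\label{sec:count}

Let $X$ be Poisson with mean $\theta$, or binomial with success probability $\theta$. Here Theorem~\ref{thm:generic} can be sharpened. For every $c\ge0$ and \emph{every} $G_{0}\in\cP_{\mathrm{c}}$ with infinite support, some $G\in\cP_{\mathrm{c}}$ has $\Delta(G_{0},G)<0$ under $\Phi_{c}$.

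\section{Discussion}\label{sec:discussion}

In fixed dimension, the weight $c$ and the parametrisation have no effect on the limits found by \citet{nguyen2025} for a consistent posterior. With one random effect per unit, such choices enter the limit. Within the classes \eqref{eq:dic} and \eqref{eq:linear}, the basic guarantee then survives in just two cases: exact cross-validation, and the DIC for conditionally Gaussian observations.

Conditional criteria are sometimes defended on the ground that they target replicates from existing units, rather than new units; \citet{merkle2019} explain this distinction. The distinction does not excuse impropriety. Under either target, the predictive distribution based on $G_{0}$ is the exact conditional law of the future observation. No competitor has a smaller expected logarithmic loss.

Our results support the advice to integrate out the random effects before computing a criterion \citep{millar2009,merkle2019}, which returns the problem to fixed dimension. Although $K_{j}(-1)$ is a function of the conditional likelihood draws, its Monte Carlo estimate can be unstable \citep{millar2018}. Proper scores that use further information, such as derivatives in $x$, lie outside our classes and offer another route \citep{shao2019}.

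Our theorems determine the sign of $\Delta$, and do not bound the predictive cost of a wrong selection, which may be small when each unit is very informative. We have not treated power posteriors, or sums of criteria from \eqref{eq:dic} and \eqref{eq:linear}. We also do not know whether an analogue of Theorem~\ref{thm:plug} holds beyond exponential families.

\begin{center}
\textbf{\Large Appendix}
\end{center}
\appendix

\section{Proofs and technical results}\label{app:proofs}

Throughout, $B(x)$ stands for $B_{\K,r}(x)$, with a suitable $r$ and a compact convex $\K$ containing the supports in question. For $\Phi_{\cL}$, it stands for the sum over $j$ of the corresponding bounds for $\log\q(y_{j}\mid\cdot)$. Constants $C$ do not depend on $x$.

\subsection{Proof of Proposition~\ref{prop:limit}}

We use the following uniform strong law. Averages of independent and identically distributed continuous random functions on a compact metric space converge uniformly to their continuous mean, almost surely, if the supremum norm is integrable \citep[Cor.~7.10]{ledoux1991}.

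Apply this first to $\log\m_{G_{\xi}}(X_{i})$. By B1, for each neighbourhood $\mathbb{V}$ of $\xi_{0}$, there are a smaller neighbourhood $\mathbb{V}'$ and a $\delta>0$ such that $\Pi_{n}(\mathbb{H}\setminus\mathbb{V})\le e^{-n\delta}/\Pi(\mathbb{V}')$ for all large $n$. Thus $\Pi_{n}\to\delta_{\xi_{0}}$ weakly, almost surely, as in \citet[Prop.~1]{nguyen2025}.

Next, apply the law to $s(X_{i},\cdot)$ on the compact metrisable space $\cP(\mathbb{H})$. Since $\mathrm{IC}_{n}=n^{-1}\sum_{i}s(X_{i},\Pi_{n})$, we obtain $\mathrm{IC}_{n}\to\E s(X,\delta_{\xi_{0}})$ almost surely. \qed

\subsection{A necessary condition for propriety}

Let $\dot{\Phi}(x,Q;\theta)$ be the derivative of $\Phi(x,(1-w)Q+w\delta_{\theta})$ at $w=0$. Writing $\bar{\theta}=\bar{\theta}(Q)$, we have
\begin{align}
\dot{\Phi}_{c}(x,Q;\theta)&=2(1+c)\Bigl\{\int\ell_{x}\,\dd Q-\ell_{x}(\theta)\Bigr\}-2c\,\nabla\ell_{x}(\bar{\theta})^{\top}(\bar{\theta}-\theta),\label{eq:dotc}\\
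\dot{\Phi}_{\cL}(x,Q;\theta)&=\sum_{j=1}^{J}\cL\Bigl[t\mapsto\frac{\q(y_{j}\mid\theta)^{t}}{\int\q(y_{j}\mid\tau)^{t}\,Q(\dd\tau)}-1\Bigr].\label{eq:dotL}
\end{align}
Put $\Psi(\theta,G)=\E_{\theta}\dot{\Phi}(X,G^{X};\theta)$. We call $\Phi$ \emph{stationary} if $\Psi(\theta,G)=0$ whenever $G$ has finite support and $\theta$ is one of its atoms. In both lemmas below, $\Phi$ is $\Phi_{c}$ or $\Phi_{\cL}$, and A1 and A2 hold.

\begin{lem}\label{lem:stat}
Let $G\in\cP_{\mathrm{c}}$, let $f$ be bounded and measurable, and let $G_{u}\propto e^{uf}G$ for $u\in\R$. Then
\[
\frac{\dd}{\dd u}\Delta(G,G_{u})\Big|_{u=0}=\int f(\theta)\,\Psi(\theta,G)\,G(\dd\theta).
\]
Hence, unless $\Psi(\cdot,G)=0$ $G$-almost everywhere, some $G'$ with the same support has $\Delta(G,G')<0$. In particular, a proper criterion is stationary.
\end{lem}

\begin{proof}
We have $G_{u}^{x}\propto e^{uf}G^{x}$, and $\dot{\Phi}(x,Q;\cdot)$ has mean zero under $Q$. The chain rule gives
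\[
\frac{\dd}{\dd u}\Phi(x,G_{u}^{x})=\int f(\theta)\,\dot{\Phi}(x,G_{u}^{x};\theta)\,G_{u}^{x}(\dd\theta).
\]
The integral $\int|\dot{\Phi}(x,Q;\cdot)|\,\dd Q$ is bounded by a polynomial in $B(x)$, uniformly in $Q\in\cP(\K)$. This is immediate for \eqref{eq:dotc}. In \eqref{eq:dotL}, the ratio has $Q$-integral one, and its $r$th derivative in $t$ is at most $CB(x)^{r}$ times the ratio. By A2, we may therefore differentiate \eqref{eq:delta} under the integral. The formula follows from Fubini's theorem and $\m_{G}(x)G^{x}(\dd\theta)=\p(x\mid\theta)G(\dd\theta)$.

For the second assertion, take $f$ to be the sign of $\Psi(\cdot,G)$, and take $u<0$ close to zero.
\end{proof}

Fix $\theta\in\T$, a direction $v\in\R^{p}$, and $k\ge1$. For $\epsilon\in[0,\infty)^{k}$ and small $\sigma\in\R^{k}$, define
\[
G_{\epsilon,\sigma}\propto\delta_{\theta}+\sum_{i=1}^{k}\epsilon_{i}\delta_{\theta+\sigma_{i}v},\qquad D(x;\epsilon,\sigma)=\dot{\Phi}(x,G_{\epsilon,\sigma}^{x};\theta).
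\]
Let $D_{k}(x;\sigma)$ be the derivative $\partial_{\epsilon_{1}}\cdots\partial_{\epsilon_{k}}D$ at $\epsilon=0$. We also write
\[
\lambda(s)=\ell_{x}(\theta+sv)-\ell_{x}(\theta),\qquad\lambda_{r}=\lambda^{(r)}(0)/r!.
\]
The posterior weights of the atoms are proportional to $1,\epsilon_{1}e^{\lambda(\sigma_{1})},\dots,\epsilon_{k}e^{\lambda(\sigma_{k})}$.

\begin{lem}\label{lem:taylor}
Each Taylor coefficient of $D(x;\epsilon,\cdot)$ at $\sigma=0$ is a polynomial in the prior weights $\pi_{i}=\epsilon_{i}/(1+\sum_{l}\epsilon_{l})$, $i=1,\dots,k$. If $\Phi$ is stationary, then the coefficients of this polynomial have mean zero under $\E_{\theta}$. So does each Taylor coefficient of $D_{k}(X;\cdot)$ at $\sigma=0$.
\end{lem}

\begin{proof}
Put $\sigma_{0}=0$ and $\pi_{0}=1-\sum_{i\ge1}\pi_{i}$. Define $\lambda^{[j]}$ as $\lambda$, with $\log\q(y_{j}\mid\cdot)$ in place of $\ell_{x}$. The ratio in \eqref{eq:dotL} is then
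\begin{equation}\label{eq:ratio}
\frac{\sum_{i\ge0}\pi_{i}e^{\lambda(\sigma_{i})}}{\sum_{i\ge0}\pi_{i}e^{\lambda(\sigma_{i})+t\lambda^{[j]}(\sigma_{i})}}
=\frac{1+\sum_{i\ge1}\epsilon_{i}e^{\lambda(\sigma_{i})}}{1+\sum_{i\ge1}\epsilon_{i}e^{\lambda(\sigma_{i})+t\lambda^{[j]}(\sigma_{i})}}.
\end{equation}
In \eqref{eq:dotc}, the only denominator is $\sum_{i\ge0}\pi_{i}e^{\lambda(\sigma_{i})}$. At $\sigma=0$, this denominator and that on the left of \eqref{eq:ratio} equal one, and $\bar{\theta}=\theta$. Thus $\partial_{\sigma}^{\alpha}D(x;\epsilon,0)$ is a polynomial in $\pi$. Its coefficients are polynomials in derivatives of the log-likelihoods at $\theta$, and are integrable by A2.

Fix $\epsilon$ with positive entries. Stationarity gives $\E_{\theta}D(X;\epsilon,\sigma)=0$ for all small $\sigma$. For such $\sigma$, the quantity $\p(x\mid\theta)|\partial_{\sigma}^{\alpha}D|$ is at most $\sup_{\K}\p(x\mid\cdot)$ times a polynomial in $B(x)$. For \eqref{eq:dotc}, this holds because posterior weights lie in $[0,1]$. On the right of \eqref{eq:ratio}, the denominator is at least one, and $\p(x\mid\theta)$ times the numerator is at most $C\sup_{\K}\p(x\mid\cdot)$. Each differentiation contributes only a polynomial in $B(x)$.

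We may therefore differentiate under the expectation, and $\E_{\theta}\partial_{\sigma}^{\alpha}D(X;\epsilon,0)=0$. A polynomial that vanishes on an open set of weights has zero coefficients. Finally, the Taylor coefficients of $D_{k}$ are finite linear combinations of the coefficients of these polynomials.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dic}}

In the first three steps, we assume only that $\Phi_{c}$ is stationary.

\paragraph{The weight equals one.}
Take $k=1$, and evaluate the polynomials of Lemma~\ref{lem:taylor} at $\pi_{1}=1$. The function $D$ is smooth in $(\pi_{1},\sigma)$ up to this endpoint, where it equals $2(1+c)\lambda(\sigma)-2c\sigma\lambda'(\sigma)$. Hence
\[
(1+c-cr)\,\E_{\theta}\lambda_{r}=0,\qquad r\ge1.
\]
By A2, the information identity $2\E_{\theta}\lambda_{2}=-\E_{\theta}\lambda_{1}^{2}$ holds, and by A1 this is non-zero for some $v$. Taking $r=2$ gives $c=1$. Taking $r=6$ then gives, for all $\theta$ and $v$,
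\begin{equation}\label{eq:six}
\E_{\theta}\lambda_{6}=0.
\end{equation}

\paragraph{The log-likelihood is quadratic.}
Take $k=3$. Put $w_{i}=\epsilon_{i}e^{\lambda(\sigma_{i})}$, $S=1+w_{1}+w_{2}+w_{3}$, and $\bar{s}=\sum_{i}w_{i}\sigma_{i}/S$. By \eqref{eq:dotc},
\[
\tfrac{1}{2}D=\frac{2}{S}\sum_{i}w_{i}\lambda(\sigma_{i})-\bar{s}\lambda'(\bar{s}),\qquad
\bar{s}\lambda'(\bar{s})=\lambda_{1}\bar{s}+2\lambda_{2}\bar{s}^{2}+3\lambda_{3}\bar{s}^{3}+O(\|w\|^{4}).
\]
Let $\Lambda=\sum_{i}\lambda(\sigma_{i})$, and let $e_{1},e_{2},e_{3}$ be the elementary symmetric polynomials in $\sigma$. The coefficients of $w_{1}w_{2}w_{3}$ in
\[
S^{-1}\sum_{i}w_{i}\lambda(\sigma_{i}),\qquad\bar{s},\qquad\bar{s}^{2},\qquad\bar{s}^{3}
\]
are $2\Lambda$, $2e_{1}$, $-4e_{2}$ and $6e_{3}$, respectively. Since $w_{1}w_{2}w_{3}=\epsilon_{1}\epsilon_{2}\epsilon_{3}e^{\Lambda}$, it follows that
\begin{equation}\label{eq:three}
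\tfrac{1}{4}D_{3}(x;\sigma)=e^{\Lambda}\bigl\{2\Lambda-\lambda_{1}e_{1}+4\lambda_{2}e_{2}-9\lambda_{3}e_{3}\bigr\}.
\end{equation}

By Lemma~\ref{lem:taylor}, the homogeneous part of degree six in the Taylor series of \eqref{eq:three} is a polynomial in $\sigma$ whose coefficients have mean zero. It therefore has mean zero at every complex point. To evaluate it at the cube roots of unity, let $\omega=e^{2\pi\ii/3}$ and substitute $\sigma=(s,\omega s,\omega^{2}s)$ in the formal series. Then
\[
e_{1}=e_{2}=0,\qquad e_{3}=s^{3},\qquad\Lambda=3\lambda_{3}s^{3}+3\lambda_{6}s^{6}+\cdots,
\]
and the series of \eqref{eq:three} becomes
\[
\bigl(1+3\lambda_{3}s^{3}+\cdots\bigr)\bigl(-3\lambda_{3}s^{3}+6\lambda_{6}s^{6}+\cdots\bigr).
\]
The coefficient of $s^{6}$ is $6\lambda_{6}-9\lambda_{3}^{2}$. Together with \eqref{eq:six}, this yields $\E_{\theta}\lambda_{3}^{2}=0$.

Since the densities are positive, $\lambda_{3}=0$ for $\mathfrak{n}$-almost every $x$. Apply this to a countable dense set of pairs $(\theta,v)$, and use continuity. For almost every $x$, all third derivatives of $\ell_{x}$ vanish on $\T$. Thus \eqref{eq:quad} holds with a symmetric matrix $V$.

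\paragraph{The score is conditionally normal.}
Fix $\theta$ and put $U=Z-V\theta$. Both $U$ and $V$ are integrable by A2. Suppose that $\tau-\theta$ has mean $\bar{s}$ and covariance matrix $\Sigma$ when $\tau$ has law $Q$. Substituting \eqref{eq:quad} into \eqref{eq:dotc} gives
\[
\tfrac{1}{2}\dot{\Phi}_{1}(x,Q;\theta)=\bar{s}^{\top}U-\tr(V\Sigma).
\]
Choose $s_{1},\dots,s_{k}$ with $\theta+s_{i}\in\T$, such that the pairs $(s_{i},s_{i}s_{i}^{\top})$ span the product of $\R^{p}$ and the space of symmetric matrices. This is possible because no non-zero polynomial vanishes on an open set. For $t\in\R^{k}$, take $G\propto\delta_{\theta}+\sum_{i}e^{t_{i}}\delta_{\theta+s_{i}}$, and put
\[
F(t)=\log\Bigl(1+\sum_{i}e^{t_{i}}\Bigr),\qquad\eta_{i}=s_{i}^{\top}U-\tfrac{1}{2}s_{i}^{\top}Vs_{i}.
\]
For $Q=G^{x}$, we have $\bar{s}=\sum_{i}s_{i}\,\partial_{i}F(t+\eta)$ and $\Sigma=\sum_{i,l}s_{i}s_{l}^{\top}\partial_{i}\partial_{l}F(t+\eta)$. Stationarity therefore says that, for every $t$,
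\begin{equation}\label{eq:conv}
\E_{\theta}\Bigl[\sum_{i}(s_{i}^{\top}U)\,\partial_{i}F(t+\eta)-\sum_{i,l}(s_{i}^{\top}Vs_{l})\,\partial_{i}\partial_{l}F(t+\eta)\Bigr]=0.
\end{equation}

Every derivative of $F$ of positive order is bounded. We may thus apply the operator $(-1)^{k-1}(\partial_{1}+\dots+\partial_{k})\partial_{1}\cdots\partial_{k}$ under the expectation. This shows that \eqref{eq:conv} also holds with $F$ replaced by
\[
f(t)=k!\,e^{t_{1}+\dots+t_{k}}\Bigl(1+\sum_{i}e^{t_{i}}\Bigr)^{-k-1}.
\]
This function is integrable, and each of its derivatives is bounded by a multiple of $f$. By Dirichlet's integral,
\[
\int e^{-\ii\zeta^{\top}t}f(t)\,\dd t=\Gamma\Bigl(1+\ii\sum_{i}\zeta_{i}\Bigr)\prod_{i}\Gamma(1-\ii\zeta_{i})\ne0,\qquad\zeta\in\R^{k}.
\]
Take the Fourier transform of the identity in $t$, and divide by this factor. With $a=\sum_{i}\zeta_{i}s_{i}$ and $M=\sum_{i}\zeta_{i}s_{i}s_{i}^{\top}$, we obtain
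\[
\E_{\theta}\Bigl[\bigl(\ii a^{\top}U+a^{\top}Va\bigr)\,e^{\ii a^{\top}U}\,e^{-\ii\tr(MV)/2}\Bigr]=0.
\]
By the choice of the $s_{i}$, this holds for every vector $a$ and every symmetric $M$. Uniqueness of Fourier transforms in $M$ gives $\E_{\theta}[(\ii a^{\top}U+a^{\top}Va)e^{\ii a^{\top}U}\mid V]=0$ almost surely, for each $a$.

Let $h_{V}$ be the characteristic function of $U$ given $V$. It is almost surely continuously differentiable. Using rational $a$ and then continuity, we find that almost surely
\[
a^{\top}\nabla h_{V}(a)+(a^{\top}Va)\,h_{V}(a)=0\qquad\text{for all }a.
\]
Integration along rays gives $h_{V}(a)=\exp(-a^{\top}Va/2)$. As $h_{V}$ is bounded, $V$ is positive semidefinite. Hence $Z$ given $V$ has law $\mathrm{N}(V\theta,V)$, which completes the proof of necessity.

\paragraph{Sufficiency.}
Suppose that the family is conditionally Gaussian, and let $G\in\cP_{\mathrm{c}}$. The mean $\bar{\theta}$ and covariance $\Sigma$ of $G^{x}$ are bounded smooth functions of $(Z,V)$, and $\partial\bar{\theta}/\partial Z=\Sigma$. By \eqref{eq:quad}, for any $\theta$,
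\[
\Phi_{1}(x,G^{x})=-2\ell_{x}(\theta)+(\bar{\theta}-\theta)^{\top}V(\bar{\theta}-\theta)-2(Z-V\theta)^{\top}(\bar{\theta}-\theta)+2\tr(V\Sigma).
\]
Given $V$, the last two terms cancel in $\E_{\theta}$-mean, by Gaussian integration by parts \citep{stein1981}. Integrate over $\theta$ with law $G_{0}$. The conditional mean of $\theta$ given $X$ is then $\bar{\theta}(G_{0}^{X})$, and \eqref{eq:gauss} follows by orthogonality.

Finally, suppose that \eqref{eq:gauss} vanishes. The function $\log(\m_{G}/\m_{G_{0}})$ depends on $x$ through $(Z,V)$, and its gradient in $Z$ is $\bar{\theta}(G^{x})-\bar{\theta}(G_{0}^{x})$. This gradient is almost surely orthogonal to the range of $V$, which is the support of $Z$ given $V$. Hence $\m_{G}/\m_{G_{0}}$ is almost surely a function of $V$. Since $V$ is ancillary, this function equals one. \qed

\subsection{Proof of Theorem~\ref{thm:plug}}

The argument uses the cyclical monotonicity of proper scores, which reflects their representation as supergradients \citep{savage1971,gneiting2007}.

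Fix $\tau\in\T$ and $s\ne0$ with $\tau\pm2s\in\T$. Put $\sigma_{1}=\tau+s$, $\sigma_{2}=\tau-s$, and $R_{l}(x)=\p(x\mid\sigma_{l})/\p(x\mid\tau)$. For $\epsilon\in[0,\infty)^{2}$, let
\[
G_{\epsilon}\propto\delta_{\tau}+\epsilon_{1}\delta_{\sigma_{1}}+\epsilon_{2}\delta_{\sigma_{2}},\qquad g(x,\epsilon)=\Phi_{c,T}(x,G_{\epsilon}^{x})-\Phi_{c,T}(x,\delta_{\tau}).
\]
The posterior weights are $w_{l}=\epsilon_{l}R_{l}/(1+\epsilon_{1}R_{1}+\epsilon_{2}R_{2})$. Regularity implies that $\|T-\tau\|\le C\|w\|$ on the whole simplex. Hence $|g(x,\epsilon)|\le CB(x)(\epsilon_{1}R_{1}+\epsilon_{2}R_{2})$. Also, for each $x$,
\[
g(x,\epsilon)=\sum_{l}\epsilon_{l}R_{l}u_{l}+o(\|\epsilon\|),\qquad u_{l}=2c\,\nabla\ell_{x}(\tau)^{\top}a_{l}-2(1+c)\{\ell_{x}(\sigma_{l})-\ell_{x}(\tau)\}.
\]
The product $\p(x\mid\sigma_{j})R_{l}(x)$ is a constant multiple of $\p(x\mid\sigma_{j}+\sigma_{l}-\tau)$, so dominated convergence applies. The vector $N(\epsilon)$ with entries $\E_{\sigma_{j}}g(X,\epsilon)$ therefore satisfies
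\begin{equation}\label{eq:N}
N(\epsilon)=M\epsilon+o(\|\epsilon\|),\qquad M_{jl}=\E_{\sigma_{j}}[R_{l}u_{l}].
\end{equation}

Let $H(\epsilon)=\E_{\tau}g(X,\epsilon)+\epsilon^{\top}N(\epsilon)$. The inequality $\Delta(G_{\epsilon},G_{\epsilon'})\ge0$ is equivalent to
\[
H(\epsilon)\le H(\epsilon')+(\epsilon-\epsilon')^{\top}N(\epsilon').
\]
Summing around a closed polygon with vertices $\epsilon^{i}$ gives $\sum_{i}(\epsilon^{i+1}-\epsilon^{i})^{\top}N(\epsilon^{i})\ge0$. Scale the polygon by $h$, divide by $h^{2}$, and let $h\downarrow0$. By \eqref{eq:N}, the same inequality holds with $M\epsilon^{i}$ in place of $N(\epsilon^{i})$. Now take finer and finer subdivisions of the boundary of a triangle, in both orientations. The line integral of $M\epsilon$ around the triangle must vanish, so $M_{12}=M_{21}$.

The functions $\p(x\mid\sigma_{1})R_{2}(x)$ and $\p(x\mid\sigma_{2})R_{1}(x)$ are the same positive multiple of $\p(x\mid\tau)$. Thus $\E_{\tau}u_{1}=\E_{\tau}u_{2}$. Since $\E_{\tau}\nabla\ell_{X}(\tau)=0$, the vectors $a_{l}$ drop out, and we are left with
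\[
A(\tau+s)-A(\tau-s)=2s^{\top}\nabla A(\tau).
\]
This holds for every $\tau$ and all small $s$, so the third derivatives of $A$ vanish. The cumulant generating function $A(\theta+\cdot)-A(\theta)$ of $Z$ is therefore quadratic, with a Hessian that does not depend on $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:waic}}

Suppose that $\Phi_{\cL}$ is stationary. Fix $\theta$, and choose $v$ so that $b_{j}=v^{\top}\nabla\log\q(Y_{j}\mid\theta)$ is not almost surely zero. Under $\E_{\theta}$, the $b_{j}$ are independent and identically distributed. Put $S=b_{1}+\dots+b_{J}$.

In \eqref{eq:ratio}, write $\alpha_{i}=e^{\lambda(\sigma_{i})}$ and $\gamma_{i}=e^{\lambda(\sigma_{i})+t\lambda^{[j]}(\sigma_{i})}$. The coefficient of $\epsilon_{1}\cdots\epsilon_{k}$ is
\[
(-1)^{k}k!\prod_{i}\gamma_{i}+(-1)^{k-1}(k-1)!\sum_{i}\alpha_{i}\prod_{l\ne i}\gamma_{l}.
\]
The coefficient of $\sigma_{1}\cdots\sigma_{k}$ in this expression is
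\[
(-1)^{k}k!\bigl\{(S+tb_{j})^{k}-S(S+tb_{j})^{k-1}\bigr\}=(-1)^{k}k!\,tb_{j}(S+tb_{j})^{k-1}.
\]
Its mean does not depend on $j$. Put $U=S-b_{1}$, which is independent of $b_{1}$, and $d_{r}=\cL[t\mapsto t(1+t)^{r}]$. Since $S+tb_{1}=U+(1+t)b_{1}$, Lemma~\ref{lem:taylor} gives
\[
\sum_{r=0}^{k-1}\binom{k-1}{r}\,\E_{\theta}\bigl[U^{k-1-r}\bigr]\,\E_{\theta}\bigl[b_{1}^{r+1}\bigr]\,d_{r}=0,\qquad k\ge1,
\]
with $U^{0}=1$. By induction on $k$, we have $\E_{\theta}[b_{1}^{r+1}]\,d_{r}=0$ for every $r$. Even moments of $b_{1}$ are positive, so $d_{r}=0$ for all odd $r$. Thus $\cL$ annihilates
\[
F_{P}(t)=t(1+t)\,P\bigl((1+t)^{2}\bigr)
\]
for every polynomial $P$.

The map $t\mapsto(1+t)^{2}$ is a diffeomorphism from $(-1,\infty)$ onto its image. By Hermite interpolation, $(1+t)P((1+t)^{2})$ can therefore be given arbitrary derivatives, up to any fixed order, at the finitely many points $t_{l}$. The same holds for $F_{P}$, subject only to $F_{P}(0)=0$. Since $F_{P}(-1)=0$ and no pair $(t_{l},r_{l})$ equals $(0,0)$, it follows that $a_{1}=\dots=a_{L}=0$.

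It remains to consider $\cL K=a_{0}K(-1)$. For $Q=G^{x}$, we have $K_{j}(-1)=-\log\m_{G}(y_{j}\mid y_{-j})$, where $\m_{G}(y_{j}\mid y_{-j})$ is the conditional density of $Y_{j}$ given the other coordinates. Hence $\Delta(G_{0},G)$ is $a_{0}$ times a sum of conditional Kullback--Leibler divergences. This sum is non-negative. If it vanishes, then for each $j$ the ratio $\m_{G}/\m_{G_{0}}$ is almost everywhere a function of $y_{-j}$. By Fubini's theorem the ratio is constant, and so equals one. The sum is positive for two point masses with different marginals, and the remaining assertions follow. \qed

\subsection{Proof of Proposition~\ref{prop:nonlinear}}

We use the following theorem of \citet{aczel1973}. Suppose that $f:(0,1)\to\R$ satisfies $\sum_{x=1}^{3}\theta_{x}f(\tau_{x})\ge\sum_{x=1}^{3}\theta_{x}f(\theta_{x})$ for all $\theta,\tau$ in the open simplex. Then $f(u)=b-a\log u$ with $a\ge0$. No regularity of $f$ is required.

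By hypothesis, $\Phi(x,\delta_{\theta})=f(\theta_{x})$ for some $f$. Propriety for point masses is the inequality above, so $f=b-a\log$. Let $H(\theta)=\sum_{x}\theta_{x}f(\theta_{x})$, fix $G\in\cP_{\mathrm{c}}$, and regard $\m_{G}$ as a point of the simplex.

Since $\Delta(\delta_{\theta},G)\ge0$, the linear function $\theta\mapsto\sum_{x}\theta_{x}\Phi(x,G^{x})$ lies above $H$. Since $\Delta(G,\delta_{\m_{G}})\ge0$, it touches $H$ at $\m_{G}$. As $H$ is differentiable, this function is the tangent $\sum_{x}\theta_{x}f(\m_{G}(x))$. Thus $\Phi(x,G^{x})=b-a\log\m_{G}(x)$. To conclude, note that $1/\m_{G}(x)=\int\p(x\mid\theta)^{-1}G^{x}(\dd\theta)$, and that each $Q\in\cP_{\mathrm{c}}$ equals $G^{x}$ for some $G$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $\mathcal{O}$ be the set of $G_{0}\in\cP(\K)$ such that $\Delta(G_{0},G)<0$ for some $G\in\cP(\K)$. By A2 and dominated convergence, $\Delta$ is continuous on $\cP(\K)^{2}$, so $\mathcal{O}$ is open. We can always arrange that $\m_{G}\ne\m_{G_{0}}$. Indeed, by A1 some $\tau\in\K$ has $\p(\cdot\mid\tau)\ne\m_{G_{0}}$, and if necessary we mix $G$ with a small multiple of $\delta_{\tau}$. The assertion about selection follows from Proposition~\ref{prop:limit}. It remains to prove that $\mathcal{O}$ is dense.

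If $\cL K=a_{0}K(-1)$ with $a_{0}<0$, then $\mathcal{O}=\cP(\K)$. In every other improper case, apply the proofs of Theorems~\ref{thm:dic} and~\ref{thm:waic} with the interior of $\K$ in place of $\T$. Under A3, a family that is conditionally Gaussian on an open subset is so on $\T$: equation \eqref{eq:quad} extends by analyticity, and the conditional normal law extends by exponential tilting. Hence $\Phi$ is not stationary on the interior of $\K$. There are therefore a finitely supported $G_{1}\in\cP(\K)$ and an atom $\theta$ of $G_{1}$ with $\Psi(\theta,G_{1})\ne0$.

Fix any $G_{0}\in\cP(\K)$, and let $G_{(z)}=(G_{1}+zG_{0})/(1+z)$ for $z>0$. Its posterior is $(1-w)G_{1}^{x}+wG_{0}^{x}$, where
\[
w=\frac{z\varrho}{1+z\varrho},\qquad\varrho=\frac{\m_{G_{0}}(x)}{\m_{G_{1}}(x)}.
\]
We claim that $z\mapsto\Psi(\theta,G_{(z)})$ extends holomorphically to a sector $|\arg z|<\delta$, for some small $\delta>0$.

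Consider first $\Phi_{c}$. The map $\zeta\mapsto\zeta/(1+\zeta)$ sends the sector to a lens lying within distance $\delta$ of $[0,1]$. Thus the posterior mean, which is affine in $w$, stays within $\delta\operatorname{diam}\K$ of $\K$, uniformly in $x$ and $z$. For small $\delta$, A3 and Cauchy's estimate show that \eqref{eq:dotc} is holomorphic in $z$, with an integrable bound that does not depend on $z$.

For $\Phi_{\cL}$, put $A_{i}(t)=\int\q(y_{j}\mid\tau)^{t}\,G_{i}^{x}(\dd\tau)$ for $i=0,1$. The ratio in \eqref{eq:dotL} is
\[
\frac{\q(y_{j}\mid\theta)^{t}\,(1+z\varrho)}{A_{1}(t)+z\varrho A_{0}(t)}.
\]
For $\operatorname{Re}z>0$, the denominator has modulus at least $(A_{1}+|z|\varrho A_{0})/\sqrt{2}$. Moreover,
\[
|A_{i}^{(r)}(t)|\le B(x)^{r}A_{i}(t),\qquad\frac{\p(x\mid\theta)\,\q(y_{j}\mid\theta)^{t}}{A_{1}(t)}\le\frac{\m_{G_{1}}(x)}{G_{1}(\{\theta\})}.
\]
Hence $\p(x\mid\theta)$ times the $r$th derivative of the ratio in $t$ is bounded by $CB^{r}(\m_{G_{1}}+|z|\m_{G_{0}})$. This is integrable, and the claim follows.

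The same bounds show that $\Psi(\theta,G_{(z)})\to\Psi(\theta,G_{1})\ne0$ as $z\downarrow0$. The zeros of this function in $(0,\infty)$ are therefore isolated, and it is non-zero along some sequence $z\to\infty$. Since $\theta$ is an atom of $G_{(z)}$, Lemma~\ref{lem:stat} gives $G_{(z)}\in\mathcal{O}$ along this sequence. As $G_{(z)}\to G_{0}$, the set $\mathcal{O}$ is dense. \qed

\section{Technical results for examples}\label{app:examples}

\subsection{Geometric model limits}

In Section~\ref{sec:geom}, $\ell_{x}(\theta)=x\theta-\nu e^{\theta}$, up to a function of $x$. The posterior of $e^{\theta}$ is gamma, with shape $x+1$ and rate $\beta+\nu$. The posterior means of $\theta$ and $e^{\theta}$ are thus $\psi(x+1)-\log(\beta+\nu)$ and $(x+1)/(\beta+\nu)$. On compact subintervals of $(0,\infty)$, both are continuous in $\beta$ and uniformly $O(1+x)$. Together with Jensen's inequality, this gives B2 with envelope $C(1+x^{2})$. Assumption B1 holds because the geometric family is identifiable and its log-density is $O(1+x)$.

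Up to a term that does not depend on $\beta$,
\[
\Phi_{1}(x,G^{x})=2x\log(\beta+\nu)+\frac{2\nu\{2(x+1)-e^{\psi(x+1)}\}}{\beta+\nu}.
\]
Taking expectations with $\E X=\nu\mu_{0}$, and differentiating, gives the formula for $R'$ in \eqref{eq:geom}. The inequality $\psi(z)<\log z-1/(2z)$ gives, for $z\ge1$,
\[
z-e^{\psi(z)}>z\bigl(1-e^{-1/(2z)}\bigr)>\frac{1}{2}-\frac{1}{8z}\ge\frac{3}{8}.
\]

Let $\beta_{*}=(1+\kappa)/\mu_{0}$. The numerator of $R'$ changes from negative to positive at $\beta_{*}$, and the denominator is increasing. Replacing the denominator by its value at $\beta_{*}$ therefore gives an upper bound. For $\mu_{0}>1$,
\[
R(1)-R(1/\mu_{0})\le\frac{2\nu}{(\beta_{*}+\nu)^{2}}\Bigl(1-\frac{1}{\mu_{0}}\Bigr)\Bigl(\frac{\mu_{0}-1}{2}-\kappa\Bigr),
\]
which is negative when $\mu_{0}\le7/4$.

\subsection{Normal model limits}

In Section~\ref{sec:normal}, $G^{x}=\mathrm{N}(\rho x,\rho)$. For $\gamma$ in a compact subinterval of $(0,\infty)$ and a prior with full support, B1 holds, and B2 holds with envelope $C(1+x^{4})$. Direct integration gives
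\[
-2K(1)=\log\{2\pi(1+\rho)\}+\frac{(1-\rho)^{2}x^{2}}{1+\rho},\qquad2K''(0)=2\rho(1-\rho)^{2}x^{2}+\rho^{2}.
\]
Since $\E X^{2}=1/(1-\rho_{0})$,
\[
W(\rho)=\log\{2\pi(1+\rho)\}+\rho^{2}+\frac{(1-\rho)^{2}}{1-\rho_{0}}\Bigl(\frac{1}{1+\rho}+2\rho\Bigr).
\]
Hence $W'(\rho_{0})=2-4\rho_{0}-2(1+\rho_{0})^{-2}$, which is \eqref{eq:normal}. With observation variance $v$, the limiting DIC is
\[
\log(2\pi v)+\frac{v\,\E X^{2}}{(v+\gamma)^{2}}+\frac{2\gamma}{v+\gamma},
\]
which tends to $-\infty$ as $v\downarrow0$.

\subsection{Poisson and binomial model limits}

In Section~\ref{sec:count}, absorb the combinatorial factors into $\mathfrak{n}$. By \eqref{eq:dotc},
\[
\Psi(\theta,G_{0})=\E_{\theta}\bigl[f_{1}(X)+\theta f_{2}(X)\bigr]-2(1+c)\,\E_{\theta}\ell_{X}(\theta),
\]
where $f_{1}$ and $f_{2}$ do not depend on $\theta$ and grow at most linearly. The first term is an entire function of $\theta$. For the Poisson family, $\E_{\theta}\ell_{X}(\theta)=\theta\log\theta-\theta$. For the binomial family, it is a positive multiple of $\theta\log\theta+(1-\theta)\log(1-\theta)$. In both cases, its derivative is unbounded as $\theta\downarrow0$.

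Thus $\Psi(\cdot,G_{0})$ is analytic on $\T$ and not identically zero. It has only finitely many zeros in the compact support of $G_{0}$. If that support is infinite, then Lemma~\ref{lem:stat} provides a $G$ with $\Delta(G_{0},G)<0$.

\end{document}
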